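# The Inverse Power Method for Nonlinear Eigenproblems in General Position: Full Convergence, Exact Rates and a Sharp Gap Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse power method of Hein and Bühler computes nonlinear eigenvectors of a ratio $R/S$ of convex homogeneous functions. In this generality only subsequences are known to converge, and no rate is known. We show that for every such pair and almost every matrix $A$, every run of the method for $R(f)/S(Af)$ converges linearly, as a whole sequence, to a critical point. No smoothness, strict convexity or Łojasiewicz inequality is assumed. We identify the exact rate, which generalizes the eigenvalue ratio of the linear theory. If $A$ is a random perturbation of size $\sigma$ of the $n\times n$ identity, the rate exceeds $1-\theta$ with probability $O(\theta^2\sigma^{-n})$, and both exponents are optimal. Without the perturbation the iterates can fail to converge. We also prove finite termination for 1-spectral clustering on every connected graph, and linear convergence for sparse PCA on almost every data matrix.

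## 1 Introduction

Inverse iteration for a positive definite matrix converges from every starting vector, at a rate given by a ratio of eigenvalues. Hein and Bühler [14] extended the inverse power method (IPM) to ratios $F=R/S$ of convex $p$-homogeneous functions on $\mathbb R^n$. Their main theorem [14, Theorem 3.1] asserts convergence to a nonlinear eigenvector, which is a critical point of $F$ if $S$ is continuously differentiable there. The proof concerns convergent subsequences only, and the speed is left open. Later results of comparable generality, up to the recent paper [19], are also subsequential.

This restriction is necessary: in Section 6 we give a run whose cluster points fill a circle. Our main result is that such behavior is exceptional. For arbitrary $R,S$ and almost every $A$, the IPM for $R(f)/S(Af)$ has the properties of its linear ancestor. The whole sequence converges, its limit is a critical point even where both functions are nonsmooth, and its rate is one of finitely many numbers smaller than one. For perturbations of size $\sigma$, the worst-case distance of these numbers from one is of order $\sigma^{n/2}$. Moreover, the expected number of iterations is logarithmic in the tolerance, uniformly over starting points.

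The first application in [14] is 1-spectral clustering. There a perturbation would destroy the relation to graph cuts, and we show that none is needed, because the method stops after finitely many steps.

The second application is sparse PCA. There the data matrix plays the role of $A$, so our theorem applies to the unmodified method for almost all data.

## 2 Nonlinear eigenproblems in general position

Let $n\ge2$, $m=n-1$ and $p\ge1$. Let $R,S:\mathbb R^n\to\mathbb R_+$ be convex, even and positively $p$-homogeneous. We assume that both vanish only at $0$; kernels are treated at the end of Section 3. A vector $f\neq0$ is an *eigenvector* if
$$0\in\partial R(f)-F(f)\,\partial S(f).$$
It is a *critical point* if Clarke's derivative $F^0(f,v)=\limsup_{y\to f,\,t\downarrow0}(F(y+tv)-F(y))/t$ is nonnegative for all $v$. Critical points are eigenvectors [14, Theorem 2.2], but the converse fails in general, see [8].

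We write $|\cdot|$ for the Euclidean and Frobenius norms, $\mathbb S$ and $\mathbb B$ for the unit sphere and ball, and $\hat v=v/|v|$. The functions $\rho=R^{1/p}$ and $\nu=S^{1/p}$ are norms, with duals $\rho^\circ$ and $\nu^\circ$. Constant factors in $R$ and $S$ will play no role, so we assume
$$|f|/\kappa\le\rho(f),\ \nu(f)\le|f|$$
for some $\kappa\ge1$. Positive constants $c,C,\sigma_0$ depend only on $n$ and $\kappa$, whereas $C'$ may depend on $R$ and $S$. We put $\varphi=\log(\rho/\nu)=\frac1p\log F$.

On the $2m$-dimensional manifold $X=\{(x,s)\in\mathbb S\times\mathbb S:\langle x,s\rangle>0\}$ define
$$G_\rho(x,s)=\log\frac{\rho(x)\rho^\circ(s)}{\langle x,s\rangle}\ge0,\qquad \Gamma_\rho=\{G_\rho=0\}=\{(x,\hat r):x\in\mathbb S,\ r\in\partial R(x)\},$$
and likewise $G_\nu$ and $\Gamma_\nu$. Both sets are compact and symmetric under $z\mapsto-z$, and $\langle x,s\rangle\ge1/\kappa$ on them. We call the points of $Z=\Gamma_\rho\cap\Gamma_\nu$ *contacts*, cf. [25]. By Euler's identity, $x\in\mathbb S$ is an eigenvector if and only if $(x,s)\in Z$ for some $s$.

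Parts (a) and (b) of the next lemma are versions of Minty's parametrization [20] and of the Brøndsted–Rockafellar estimate [4, 6]. They also hold for $\nu$.

**Lemma 2.1.**

(a) There is a bijection $\gamma_\rho:\mathbb S\to\Gamma_\rho$ such that $\gamma_\rho$ and $\gamma_\rho^{-1}$ are $C$-Lipschitz.

(b) $\operatorname{dist}(z,\Gamma_\rho)^2\le8\kappa\,G_\rho(z)$ for all $z\in X$.

(c) If $z=(x,s)\in\Gamma_\nu$, $z'=(x',s')\in X$ and $|z-z'|\le1/(2\kappa)$, then
$$\varphi(x')-\varphi(x)\le G_\rho(z')+4\kappa^2|x-x'|\,|s-s'|.$$

**Proof:** Let $K=\{\rho\le1\}$, so that $\mathbb B\subset K\subset\kappa\mathbb B$, and let $\pi$ be the nearest point map onto $K$.

(a) We have $(x,s)\in\Gamma_\rho$ if and only if $s$ is an outer unit normal of $K$ at $x/\rho(x)$. Hence $(x,s)\mapsto x/\rho(x)+s$ is a Lipschitz bijection onto the boundary of $K+\mathbb B$, with Lipschitz inverse $y\mapsto(\widehat{\pi y},y-\pi y)$. The radial projection of this boundary onto $\mathbb S$ is bi-Lipschitz, because $K+\mathbb B$ is convex and lies between $2\mathbb B$ and $(\kappa+1)\mathbb B$.

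(b) We may assume $\kappa G_\rho(z)<1$, as $X$ has diameter at most $\sqrt8$. Put $a=x/\rho(x)$, $b=\pi(a+s)$ and $v=a+s-b$. From $\langle a-b,v\rangle\le0$ we get
$$|v-s|^2=|a-b|^2\le\langle b-a,s\rangle\le\rho^\circ(s)\big(1-e^{-G_\rho(z)}\big)\le\kappa G_\rho(z)<1 .$$
Thus $v\ne0$ and $(\hat b,\hat v)\in\Gamma_\rho$. Both $|\hat b-x|$ and $|\hat v-s|$ are at most $2|a-b|$.

(c) The inequalities $\nu(x')\nu^\circ(s)\ge\langle x',s\rangle$ and $\rho(x)\rho^\circ(s')\ge\langle x,s'\rangle$ give
$$\varphi(x')-\varphi(x)\le G_\rho(z')+\log\frac{\langle x,s\rangle\langle x',s'\rangle}{\langle x',s\rangle\langle x,s'\rangle}.$$
The denominator is at least $1/(4\kappa^2)$. Numerator minus denominator equals $\langle x\wedge x',s\wedge s'\rangle\le|x-x'||s-s'|$. ∎

We say that $\Gamma\subset X$ has the *tangent space* $T$ at $z$ if some bi-Lipschitz bijection $\mathbb S\to\Gamma$ is differentiable at the preimage of $z$, and $T$ is the range of its differential. Then $\dim T=m$, and in any smooth chart centered at $z$,
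$$\operatorname{dist}(\zeta,T)=o(|\zeta|)\ \text{ for }\zeta\in\Gamma,\qquad\operatorname{dist}(\zeta,\Gamma)=o(|\zeta|)\ \text{ for }\zeta\in T.\tag{1}$$
In particular $T$ is unique.

The group $GL(n)$ acts transitively on $X$ by $A\cdot(x,s)=(\widehat{Ax},\widehat{A^{-\top}s})$. With $S_A=S\circ A$, the set belonging to $S_A$ is $\Gamma_{\nu\circ A}=A^{-1}\cdot\Gamma_\nu$. The stabilizer of $(e_1,e_1)$ is
$$H=\{\operatorname{diag}(a,B):a>0,\ B\in GL(m)\}.$$
Every $g$ with $g\cdot(e_1,e_1)=z$ defines a chart $\zeta=(\xi,\eta)\in\mathbb R^m\times\mathbb R^m$ centered at $z$, in which $x$ is the direction of $g(1,\xi)$ and $s$ is the direction of $g^{-\top}(1,\eta)$. In the chart given by $g=I$, the matrix $\operatorname{diag}(a,B)$ acts as
$$(\xi,\eta)\mapsto(a^{-1}B\xi,\ aB^{-\top}\eta).\tag{2}$$
By (2), the following definition does not depend on $g$.

**Definition 2.1.** The pair $(R,S)$ is *regular* if at every contact $\Gamma_\rho$ and $\Gamma_\nu$ have tangent spaces $T_\rho$ and $T_\nu$ with $T_\rho\cap T_\nu=\{0\}$. A number $q\in\mathbb C\setminus\{0\}$ is a *multiplier* of a contact if, after complexification, $(\xi,\eta)\in T_\nu$ and $(q\xi,\eta)\in T_\rho$ for some $(\xi,\eta)\ne0$.

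For $R(f)=\sum_j\lambda_jf_j^2$ and $S(f)=|f|^2$, regularity means that the $\lambda_j$ are distinct. The multipliers at $(e_i,e_i)$ are then the ratios $\lambda_i/\lambda_j$, $j\ne i$.

**Theorem 2.1.** Let $(R,S)$ be regular.

(a) $Z$ is finite. For $z$ near a contact $z^*$, we have $|z-z^*|^2\le C'(G_\rho(z)+G_\nu(z))$.

(b) Every eigenvector is a critical point of $F$.

(c) A contact has at most $m$ multipliers. They are real, positive and different from $1$.

**Proof:** Fix a contact $z^*=(x^*,s^*)$.

(a) By (1) and $T_\rho\cap T_\nu=\{0\}$, we have $|y-z^*|\le C'|y-y'|$ for $y\in\Gamma_\rho$ and $y'\in\Gamma_\nu$ near $z^*$. So the compact set $Z$ is discrete. For the estimate, let $y,y'$ be points of $\Gamma_\rho,\Gamma_\nu$ nearest to $z$ and use Lemma 2.1(b).

(b) Let $v=\alpha x^*+u$ with $u\perp x^*$. As $T_\rho+T_\nu$ is the whole tangent space of $X$, (1) provides points $(x_t,s_t)\in\Gamma_\nu$ and $(x'_t,s'_t)\in\Gamma_\rho$ within $O(t)$ of $z^*$ such that $x_t-x_t'=tu+o(t)$. Then $x'_t+tv=(1+t\alpha)x_t+o(t)$. Since $\varphi$ is $0$-homogeneous and locally Lipschitz, Lemma 2.1(c) gives
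$$\varphi(x_t'+tv)-\varphi(x_t')=\varphi(x_t)-\varphi(x_t')+o(t)\ge-o(t).$$
Hence $F^0(x^*,v)\ge0$.

(c) Choose linear maps $\Pi_\nu,\Pi_\rho:\mathbb R^{2m}\to\mathbb R^m$ with kernels $T_\nu,T_\rho$, and put
$$P(\xi,\eta)=\big(\Pi_\nu(\xi,\eta),\Pi_\rho(0,\eta)\big),\qquad Q(\xi,\eta)=\big(0,\Pi_\rho(\xi,0)\big).\tag{3}$$
The multipliers are the nonzero roots of $\det(P+qQ)$. This polynomial has degree at most $m$ and does not vanish at $q=1$.

Let $T$ be $T_\rho$ or $T_\nu$. Every cyclic sequence of points of $\Gamma_\rho$ satisfies
$$\prod_i\langle x_{i+1},s_i\rangle\le\prod_i\rho(x_{i+1})\rho^\circ(s_i)=\prod_i\langle x_i,s_i\rangle,$$
and the same holds on $\Gamma_\nu$. In the chart this reads $\prod_i(1+\langle\xi_{i+1},\eta_i\rangle)\le\prod_i(1+\langle\xi_i,\eta_i\rangle)$. By (1), every cyclic sequence in $T$ therefore satisfies $\sum_i\langle\xi_{i+1}-\xi_i,\eta_i\rangle\le0$.

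The cycle $0,\zeta$ gives $\langle\xi,\eta\rangle\ge0$ on $T$. Riemann sums along the ellipse $\zeta\cos t+\zeta'\sin t$, taken in both orientations, give $\langle\xi,\eta'\rangle=\langle\xi',\eta\rangle$ for $\zeta,\zeta'\in T$. Thus $\langle\xi,\eta'\rangle$ is a symmetric positive semidefinite form on $T$. As $\dim T=m$, the space $T$ is its own orthogonal complement for the symplectic form $\langle\xi,\eta'\rangle-\langle\xi',\eta\rangle$.

Now complexify $T$. If $(\xi,\eta)\in T$ and $\langle\xi,\bar\eta\rangle=0$, then Cauchy–Schwarz gives $\langle\xi,\eta'\rangle=0$ for all $\zeta'\in T$. Hence $(\xi,0)$ and $(0,\eta)$ belong to $T$.

For a multiplier $q$ with vector $(\xi,\eta)$, both $\langle\xi,\bar\eta\rangle$ and $q\langle\xi,\bar\eta\rangle$ are real and nonnegative. If they were zero, then $(q\xi,0),(0,\eta)\in T_\rho$, and so $(\xi,\eta)\in T_\rho\cap T_\nu=\{0\}$. Therefore $q>0$. ∎

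The next theorem shows that regularity is generic and makes this quantitative. Sard-type arguments on subdifferential graphs are known to give generic nondegeneracy for convex and for semi-algebraic problems [9, 10]. Here the problem is neither, and we move one Lipschitz manifold against another by a group action, as in integral geometry.

Let $N_A(t)$ be the largest size of a $t$-separated subset of
$$W_A(t)=\{z\in\Gamma_\rho:\operatorname{dist}(z,\Gamma_{\nu\circ A})\le t\}.$$
The symbols $\mathbb P_\sigma$ and $\mathbb E_\sigma$ denote outer probability and outer expectation for $A$ uniformly distributed in the ball $|A-I|\le\sigma$.

**Theorem 2.2.** For all $R,S$, the pair $(R,S_A)$ is regular for almost every $A\in GL(n)$. Moreover, for $0<\sigma\le\sigma_0$ and $t,\tau,\theta>0$,
$$\mathbb E_\sigma N_A(t)\le C\sigma^{-m},\qquad\mathbb P_\sigma\Big(\sup_{t>0}N_A(t)>\tau\Big)\le C\sigma^{-m}/\tau,\tag{4}$$
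$$\mathbb P_\sigma\big(\text{some contact of }(R,S_A)\text{ has a multiplier in }(1-\theta,1)\big)\le C\theta^2\sigma^{-n}.\tag{5}$$

We use two standard facts. A Lipschitz map $\Psi$ is differentiable almost everywhere, and in equal dimensions $\operatorname{vol}\Psi(E)\le\int_E|\det D\Psi|$ for measurable $E$ [12, 3.1.6 and 3.2.3]. For a finite Borel measure $\mu$ on $\mathbb R^d$, the set where $\sup_r\mu(B(A,r))/\operatorname{vol}B(A,r)>\tau$ has volume at most $3^d\mu(\mathbb R^d)/\tau$ [23, Theorem 7.4].

**Proof:** *Step 1: parametrizing the contacts.* For $z=(x,s)\in X$ with $s\ne-e_1$, let $g(z)$ have first column $x$, followed by an orthonormal basis of $s^\perp$ that depends smoothly on $s$. Then $g(z)\cdot(e_1,e_1)=z$. The matrices $g(z)$ and $g(z)^{-1}$ are bounded and Lipschitz in $z$ on the relatively compact set
$$Y=\{(x,s)\in X:\langle x,s\rangle>1/(2\kappa),\ \langle s,e_1\rangle>-1/2\}.$$
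For $(\omega,\omega',h)\in\mathbb S\times\mathbb S\times H$ with $z=\gamma_\rho(\omega)\in Y$ and $w=\gamma_\nu(\omega')\in Y$, put
$$\Psi(\omega,\omega',h)=g(w)\,h\,g(z)^{-1}.$$
For $A=\Psi(\omega,\omega',h)$ we have $A\cdot z=w$, so $z$ is a contact of $(R,S_A)$.

Let $\Omega$ be the part of the domain where $|z-w|<L\sigma$ and $|h-I|<L\sigma$. Here $L=L(n,\kappa)$ is large, and $\sigma_0$ is then chosen small, in particular with $L\sigma_0\le1/4$. The manifold $\Omega$ has dimension $2m+1+m^2=n^2$, and $\Psi$ is $C$-Lipschitz on it. Since $\gamma_\nu^{-1}$ is Lipschitz, the admissible pairs $(\omega,\omega')$ have measure at most $C\sigma^m$. Hence
$$\operatorname{vol}\Omega\le C\sigma^{m+1+m^2}=C\sigma^{n^2-m}.$$

We claim the following.

$(*)$ Let $|A-I|\le\sigma$, $0\le t\le\sigma$, and $z=(x,s)\in W_A(t)$ with $\langle s,e_1\rangle\ge0$. Then there is $u=(\gamma_\rho^{-1}(z),\omega',h)$ whose $\sigma$-neighborhood lies in $\Omega$ and which satisfies $|\Psi(u)-A|\le Ct$.

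Indeed, choose $w=\gamma_\nu(\omega')$ with $|w-A\cdot z|\le Ct$, and let $h=g(A\cdot z)^{-1}Ag(z)\in H$. As $|A\cdot z-z|\le C\sigma$, both $|z-w|$ and $|h-I|$ are at most $C\sigma$, with $C$ independent of $L$. Finally, $\Psi(u)-A=(g(w)-g(A\cdot z))\,h\,g(z)^{-1}$. This proves $(*)$.

*Step 2: regularity.* Call $u=(\omega,\omega',h)$ *good* if $\gamma_\rho$ and $\gamma_\nu$ are differentiable at $\omega$ and $\omega'$. Almost every $u$ is good. At a good point, with $A=\Psi(u)$, the Jacobian $J=\det D\Psi$ exists, and so do the tangent spaces $T_\rho$ and $T_{\nu\circ A}$ at $z$. Moreover,
$$T_\rho\cap T_{\nu\circ A}\ne\{0\}\quad\Longrightarrow\quad J(u)=0.\tag{6}$$
To see this, take a smooth curve $z(t)$ in $X$ whose velocity at $z(0)=z$ is a nonzero common tangent vector. Put $w(t)=A\cdot z(t)$ and $h(t)=g(w(t))^{-1}Ag(z(t))$. Then $\dot z=D\gamma_\rho\,\dot\omega$ and $\dot w=D\gamma_\nu\,\dot\omega'$ for some $\dot\omega\neq0$ and $\dot\omega'$. As $g(w(t))h(t)g(z(t))^{-1}$ is constant, $(\dot\omega,\dot\omega',\dot h)\in\ker D\Psi$.

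The points of $\Omega$ that are not good, or at which $J=0$, have an image of measure zero. By $(*)$ with $t=0$, by (6), and by the symmetry $z\mapsto-z$, the pair $(R,S_A)$ is regular for all other $A$ with $|A-I|\le\sigma$. Applying this to $S_{A_0}$ in place of $S$ gives the assertion near any $A_0\in GL(n)$. Countably many such neighborhoods cover $GL(n)$.

*Step 3: proof of (4).* For $t>\sigma$, Lemma 2.1(a) gives $N_A(t)\le C\sigma^{-m}$. Let $t\le\sigma$, and take a $t$-separated subset of $W_A(t)$ of size $N_A(t)$. After a change of sign, at least half of its points satisfy $\langle s,e_1\rangle\ge0$. The corresponding points from $(*)$ are centers of disjoint balls of radius $ct$ in $\Omega$, and $\Psi$ maps these balls into $B(A,Ct)$. If $\mu$ is the image under $\Psi$ of the volume on $\Omega$, it follows that
$$N_A(t)\le C\,\frac{\mu(B(A,Ct))}{\operatorname{vol}B(A,Ct)}.$$
The integral of the fraction over all $A$ equals $\operatorname{vol}\Omega\le C\sigma^{n^2-m}$, and the ball $|A-I|\le\sigma$ has volume $c\sigma^{n^2}$. This proves the first bound. The maximal inequality proves the second.

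*Step 4: proof of (5).* We may assume $\theta\le\sigma$, since the bound is trivial otherwise. Write $h=\operatorname{diag}(a,B)$. Fix $\omega,\omega',B$ belonging to a good point of $\Omega$, and let $a>0$ vary. The $2m$ columns of $D\Psi$ that belong to $\omega,\omega'$ are affine in $a$, and the others are constant. So $J(a)$ is a polynomial of degree at most $2m$, with coefficients bounded by $C$.

Write $T(a)$ for $T_{\nu\circ A}$ in the chart given by $g(z)$. By (2), $(\xi,\eta)\in T(a)$ implies $(r\xi,\eta/r)\in T(ra)$, and hence $(r^2\xi,\eta)\in T(ra)$, for every $r>0$. If $q>0$ is a multiplier for the parameter $a$, then $T_\rho\cap T(\sqrt q\,a)\ne\{0\}$. By (6), $J(\sqrt q\,a)=0$.

Let $E$ be the set of good points of $\Omega$ such that $J(ra)=0$ for some $r\in[1-\theta,1]$. Up to a null set, the event in (5) is contained in $\Psi(E)$. On $E$, the parameter $a$ is within $2\theta$ of a root of $J$, so $|J|\le C\theta$. Unless $J$ vanishes identically, these $a$ form a set of length at most $8m\theta$. The other variables $(\omega,\omega',B)$ range over a set of measure at most $C\sigma^{m+m^2}$. Thus
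$$\operatorname{vol}\Psi(E)\le\int_E|J|\le C\theta^2\sigma^{n^2-n},$$
and division by $c\sigma^{n^2}$ gives (5). ∎

## 3 Convergence of the inverse power method

Both algorithms of [14] start from $f^0\neq0$. They set $\lambda^k=F(f^k)$, choose $s^k\in\partial S(f^k)$, and solve a convex inner problem.

> **Algorithm 1** ($p=1$): $\quad f^{k+1}\in\arg\min_{|u|\le1}\ \{R(u)-\lambda^k\langle u,s^k\rangle\}$.
>
> **Algorithm 2** ($p>1$): $\quad u^{k+1}\in\arg\min_u\ \{R(u)-\langle u,s^k\rangle\}$, $\quad f^{k+1}=u^{k+1}/\nu(u^{k+1})$.

A *run* is any sequence produced in this way, with arbitrary choices of $f^0$, of subgradients and of minimizers. We write
$$z_k=(\hat f^k,\hat s^k)\in\Gamma_\nu,\qquad w_k=(\hat f^{k+1},\hat s^k),\qquad d_k=\varphi(f^k)-\varphi(f^{k+1}).$$
As in [14], a run terminates if a positive multiple of $f^k$ solves the inner problem, which means that $z_k$ is a contact. In practice one stops once $(\lambda^k-\lambda^{k+1})/\lambda^k<\varepsilon$. Let $k_\varepsilon(A)$ be the supremum, over all runs for $(R,S_A)$, of the number of steps that fail this test.

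Subsequential convergence has been proved for extensions and relatives of the IPM in [5, 11, 16, 18, 19]. The results on the whole sequence that we know need further structure: nonnegative matrices [3, 13], a simple smallest eigenvalue [15], or a proximal term and the Kurdyka–Łojasiewicz property [2]. Up to scaling, Algorithm 2 has the same iterates as the dual-norm power method of [19] and as Boyd's method [3] for the norm of an invertible matrix, so our results cover these methods in $\mathbb R^n$. Theorem 3.2 is a smoothed analysis in the sense of Spielman and Teng [24]; see [7] for convex minimization.

**Lemma 3.1.** In every step of either algorithm, $d_k>0$, $w_k\in X$, and each of $G_\rho(z_k)$, $G_\rho(w_k)$, $G_\nu(w_k)$ is at most $\kappa d_k$.

**Theorem 3.1.** The following holds for every regular pair. In particular, for arbitrary $R,S$, it holds for $(R,S_A)$ for almost every $A$.

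Every run of Algorithm 1 or 2 terminates at, or converges to, an eigenvector $f^*$, and $f^*$ is a critical point of the ratio. If the run is infinite and $\lambda^*$ is the eigenvalue of $f^*$, then:

(a) There is $\beta<1$ such that $\lambda^{k+1}-\lambda^*\le\beta(\lambda^k-\lambda^*)$ for large $k$.

(b) The points $z_k$ converge to a contact $z^*$, and $q=\lim_k|z_k-z^*|^{1/k}$ exists. This *rate* is either $0$ or a multiplier of $z^*$ in $(0,1)$. Furthermore,
$$\limsup_k|f^k-f^*|^{1/k}\le q,\qquad\limsup_k(\lambda^k-\lambda^*)^{1/k}\le q^2.$$

**Theorem 3.2.** Let $R,S$ be arbitrary and $0<\sigma\le\sigma_0$. Let $q_A$ be the largest rate of an infinite run for $(R,S_A)$, or $0$ if there is none.

(a) For all $\theta>0$,
$$\mathbb P_\sigma(q_A>1-\theta)\le C\theta^2\sigma^{-n},\qquad\mathbb E_\sigma\frac1{1-q_A}\le C\sigma^{-n/2}.$$

(b) For $0<\varepsilon<1$, we have $\mathbb E_\sigma k_\varepsilon(A)\le C\sigma^{1-n}\log(2p/\varepsilon)$. For $0<\tau<1$, outside an event of probability at most $\tau$,
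$$k_\varepsilon(A)\le C\tau^{-1}\sigma^{1-n}\log(2p/\varepsilon)\quad\text{for all }\varepsilon\in(0,1)\text{ simultaneously.}$$

By Proposition 6.1, both bounds in (a) are optimal up to the constant for all $n\ge 2$ and $p>1$. It also shows that the best power of $1/\sigma$ in (b) is at least $n/2$. For $n\ge3$ we do not determine this power. As in [14], the limit need not belong to the smallest eigenvalue.

**Proof of Lemma 3.1:** Let $s$ be the positive multiple of $s^k$ with $\nu^\circ(s)=1$. Put $\ell=\rho(f^k)/\nu(f^k)$ and $b(u)=\ell\langle u,s\rangle/\rho(u)$. Since the run has not terminated,
$$a:=\max_{u\neq0}b(u)=\ell\rho^\circ(s)=e^{G_\rho(z_k)}>1.$$
Let $b=b(f^{k+1})$. In Algorithm 2, $u^{k+1}\neq0$ maximizes $\langle\cdot,s\rangle$ on its level set of $\rho$, so $b=a$. In Algorithm 1 the inner objective is $-\rho(u)(b(u)-1)$, and its negative minimum is attained on $\mathbb S$. Comparison with a unit maximizer of $b(\cdot)$ gives $b-1\ge(a-1)/\kappa$.

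In both cases concavity of the logarithm yields $\log b\ge(\log a)/\kappa>0$. In particular $w_k\in X$. The lemma now follows from the identities
$$G_\rho(w_k)=\log(a/b),\qquad d_k=\log b+G_\nu(w_k).\qquad∎$$

**Proof of Theorem 3.1:** By Theorems 2.1(b) and 2.2, it suffices to prove convergence, (a) and (b) for an infinite run of a regular pair $(R,S)$.

*Convergence.* As $|\varphi|\le\log\kappa$, we have $d_k\to0$. By Lemmas 3.1 and 2.1(b), the distances of $z_k$ and $w_k$ to both $\Gamma_\rho$ and $\Gamma_\nu$ tend to zero. By compactness, so do their distances to the finite set $Z$.

Distinct contacts differ in both components. Indeed, for fixed $s$, the vectors $x$ with $\rho(x)\rho^\circ(s)=\langle x,s\rangle=\nu(x)\nu^\circ(s)$ form a convex cone. Two contacts sharing $s$ would therefore produce infinitely many, and the same argument applies to $x$.

Now $z_k$ and $w_k$ share their second component, while $w_k$ and $z_{k+1}$ share their first. So for large $k$ all three have the same nearest contact. Hence $z_k$ and $w_k$ converge to a single contact $z^*=(x^*,s^*)$. For $k\ge1$, $f^k$ equals $\hat f^k$ or $\hat f^k/\nu(\hat f^k)$, so it converges at least as fast.

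*Part (a).* Let $\Delta_k=\varphi(f^k)-\varphi(x^*)$. For large $k$, Lemma 2.1(c), Theorem 2.1(a) and Lemma 3.1 give
$$\Delta_{k+1}\le G_\rho(w_k)+C|w_k-z^*|^2\le C'd_k=C'(\Delta_k-\Delta_{k+1}).$$
Thus $\Delta_{k+1}\le\beta\Delta_k$ with $\beta=C'/(1+C')$. Since $\lambda^k-\lambda^*=\lambda^*(e^{p\Delta_k}-1)$, convexity of the exponential gives (a).

*Linearization.* There are points $y_{k+1}\in\Gamma_\rho$ with first component $\hat f^{k+1}$ and $|y_{k+1}-w_k|=O(\Delta_k)$. For Algorithm 2, take $y_{k+1}=w_k$. For Algorithm 1, optimality gives $\lambda^ks^k-\delta_kf^{k+1}\in\partial R(f^{k+1})$ with some $\delta_k\ge0$. By Euler's identity,
$$\delta_k=\lambda^k\langle f^{k+1},s^k\rangle-R(f^{k+1})\le(\lambda^k-\lambda^{k+1})S(f^{k+1})=O(\Delta_k),$$
and we take the direction of this subgradient as second component.

In particular $y_k\to z^*$. Let $\zeta_k=(\xi_k,\eta_k)$ be the coordinates of $z_k$ in a chart at $z^*$. They are nonzero, since the run does not terminate. Lemma 2.1(c) gives
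$$\Delta_k\le C|\hat f^k-x^*|\,|y_k-z^*|=o(|\zeta_k|).\tag{7}$$
So $w_k$, which has coordinates $(\xi_{k+1},\eta_k)$, is within $o(|\zeta_k|)$ of $\Gamma_\rho$. By (1) and (3),
$$P\zeta_k+Q\zeta_{k+1}=o(|\zeta_k|+|\zeta_{k+1}|).\tag{8}$$

*Part (b).* We use the dichotomy behind Perron-type theorems for difference equations, cf. [22], allowing both $P$ and $Q$ to be singular. After multiplying (8) by $(P+Q)^{-1}$, we may assume $Q=I-P$. To an eigenvalue $\chi$ of $P$ associate the number $\chi/(\chi-1)$, which is $0$, $\infty$ or a multiplier.

Let $r>0$ not be a multiplier. Split $\mathbb C^{2m}=V^-\oplus V^+$ into the generalized eigenspaces of $P$ whose associated numbers are smaller and larger than $r$, respectively. On $V^-$, the map $Q^{-1}P$ exists and has spectral radius below $r$. On $V^+$, the map $P^{-1}Q$ exists and has spectral radius below $1/r$. Hence there are norms on $V^\pm$ and numbers $a<r<b$ such that, with $\|\zeta\|=\max(\|\zeta^-\|,\|\zeta^+\|)$,
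$$\|\zeta^-_{k+1}\|\le a\|\zeta_k\|+\epsilon_k,\qquad b\|\zeta_k^+\|\le\|\zeta_{k+1}\|+\epsilon_k,\qquad\epsilon_k=o(\|\zeta_k\|+\|\zeta_{k+1}\|).$$

Call $k$ *stable* if $\|\zeta_k\|=\|\zeta_k^-\|$, and fix $a<a'<r<b'<b$. For large $k$:

- if $k+1$ is stable, then $\|\zeta_{k+1}\|\le a'\|\zeta_k\|$;
- if $k$ is not stable, then $\|\zeta_{k+1}\|\ge b'\|\zeta_k\|$.

The two conclusions exclude each other. So either all large indices are stable or none is. Therefore $\limsup|\zeta_k|^{1/k}<r$ or $\liminf|\zeta_k|^{1/k}>r$.

This holds for every $r>0$ other than the finitely many multipliers, and $\limsup|\zeta_k|^{1/k}\le1$. So the limit $q$ exists and is $0$ or a multiplier. As $1$ is not a multiplier, $q<1$. Finally, (7) gives $\Delta_{k+1}=O((|\zeta_k|+|\zeta_{k+1}|)^2)$, which proves the bound $q^2$. ∎

**Proof of Theorem 3.2:** (a) The first bound follows from Theorem 3.1(b) and (5). The expectation is then at most $\int_0^\infty\min(1,C\sigma^{-n}\tau^{-2})\,d\tau\le C\sigma^{-n/2}$.

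(b) For $\sigma_0$ small, a rescaling of $(R,S_A)$ satisfies our assumptions with $2\kappa$ in place of $\kappa$. We rename this constant $\kappa$ and apply the lemmas to that pair.

Fix a run and a number $\delta>0$ with $t:=4\kappa\sqrt\delta\le1/(8\kappa)$. Consider the indices $k$ with $\delta<d_k\le2\delta$. By Lemmas 3.1 and 2.1(b), each such $z_k$ is within $t$ of $\Gamma_\rho$, and hence of $W_A(t)$. Assign $k$ to a point within distance $2t$ of $z_k$ in a fixed maximal $t$-separated subset of $W_A(t)$.

If $k<l$ are assigned to the same point, then $|z_k-z_l|\le4t$, and Lemma 2.1(c) gives
$$\delta<d_k\le\varphi(f^k)-\varphi(f^l)\le2\kappa\delta+Ct^2\le C\delta.$$
So at most $C$ indices are assigned to each point, and
$$\#\{k:\delta<d_k\le2\delta\}\le C\,N_A(4\kappa\sqrt\delta).$$

Let $\delta_0$ be the largest admissible $\delta$. At most $C$ steps have $d_k>2\delta_0$, because $|\varphi|\le\log\kappa$. A step that fails the stopping test has $d_k\ge\varepsilon/p$. Thus
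$$k_\varepsilon(A)\le C+C\sum_{0\le j\le\log_2(2p/\varepsilon)}N_A\big(4\kappa\sqrt{2^{-j}\delta_0}\big),$$
and (4) gives both assertions. ∎

**Functions with a kernel.** In [14], $R$ may vanish on a subspace $E$. The conclusions of Theorem 3.1 still hold for almost every $A$, provided the inner problems are solvable.

We first show that a run either reaches $\lambda^k=0$ or has $\inf_k\lambda^k>0$. If $s^k\perp E$, then $f^k$ minimizes the denominator on $f^k+E$. Equivalence of norms on $\mathbb R^n/E$ then bounds $\lambda^k$ from below. In Algorithm 2, solvability forces $s^k\perp E$. In Algorithm 1, if $\lambda^k>0$ is small enough, then $s^k\not\perp E$, and $\lambda^k\langle u,s^k\rangle<R(u)$ for all $u\in E^\perp\setminus\{0\}$. Hence $f^{k+1}\in E$, and the run ends at a global minimizer of $F$.

A run with $\inf_k\lambda^k>0$ is also a run for $R_j=\max(R,|\cdot|^p/j)$ when $j$ is large, since $R_j\ge R$ with equality near the closure of the iterates. It remains to apply Theorem 3.1 to the countably many $R_j$.

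If instead $S$ has a kernel, $R$ has none, and $S_A(f^0)>0$, use $S_j=\max(S,|\cdot|^p/j)$ and the bound $S_A(f^k)\ge R(f^k)/\lambda^0$.

**Practical implementation.** The matrix $A$ is drawn once, and it changes the denominator by a factor between $(1-\kappa\sigma)^p$ and $(1+\kappa\sigma)^p$. In Algorithm 1 it is enough to find a unit vector that attains a fixed fraction $\tau$ of the optimal inner value. Lemma 3.1 then holds with $\kappa/\tau$. The proofs of convergence, of Theorem 3.1(a) and of Theorem 3.2(b) carry over, with constants depending on $\tau$.

## 4 Application 1: 1-spectral clustering

For a connected weighted graph, let $R(f)=\frac12\sum_{i,j}w_{ij}|f_i-f_j|$ and $S(f)=\|f\|_1$. Algorithm 3 of [14] modifies Algorithm 1 in order to avoid the constant eigenvector. Its iterates are nonconstant and have median zero. It uses a subgradient $v^k\in\partial S(f^k)$ with $\langle v^k,\mathbf 1\rangle=0$ that depends only on the sign pattern of $f^k$, and computes
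$$u^{k+1}\in\arg\min_{|u|\le1}\{R(u)-\lambda^k\langle u,v^k\rangle\},\qquad f^{k+1}=u^{k+1}-\operatorname{median}(u^{k+1})\mathbf 1.$$
It terminates when the optimal value $-\delta_k$ is zero, and then $f^k$ is an eigenvector.

Finite termination is classical for polyhedral difference-of-convex programs [21]. Because of the Euclidean constraint, the iterates here are not confined in advance to a finite set. Nevertheless, [14, Theorem 4.1] can be strengthened as follows.

**Theorem 4.1.** On every connected graph, every run of this algorithm terminates after finitely many steps at a nonconstant eigenvector of the 1-Laplacian.

**Proof:** Suppose that the run is infinite. The inner objective is invariant under addition of constants, so
$$0<\delta_k=\lambda^k\langle f^{k+1},v^k\rangle-R(f^{k+1})\le(\lambda^k-\lambda^{k+1})\|f^{k+1}\|_1.$$
Also $\|f^{k+1}\|_1\le\|u^{k+1}\|_1\le\sqrt n$. Thus $\lambda^k$ decreases strictly to some $\lambda^*\geq0$, and $\delta_k\to0$.

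The function $R$ is the support function of the polytope $M=\partial R(0)$. Let $b_k$ be the point of $M$ nearest to $\lambda^kv^k$. By the minimax theorem, $\delta_k=|\lambda^kv^k-b_k|$ and $u^{k+1}=(\lambda^kv^k-b_k)/\delta_k$. So the face of $M$ on which $\langle u^{k+1},\cdot\rangle$ is maximal contains $b_k$.

Pass to a subsequence along which both this face and $v^k=v$ are constant. Along it $b_k\to\lambda^*v$, so the face contains $\lambda^*v$. For these $k$,
$$R(f^{k+1})=R(u^{k+1})=\lambda^*\langle u^{k+1},v\rangle=\lambda^*\langle f^{k+1},v\rangle\le\lambda^*\|f^{k+1}\|_1.$$
Hence $\lambda^{k+1}\le\lambda^*$, a contradiction. ∎

## 5 Application 2: Sparse PCA

For a data matrix $D\in\mathbb R^{N\times n}$ and $\alpha\in[0,1]$, Hein and Bühler apply Algorithm 1, up to rescaling of the iterates, to
$$F(f)=\frac{(1-\alpha)|f|+\alpha\|f\|_1}{|Df|}.$$
The resulting scheme is close to the generalized power method of [17].

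**Theorem 5.1.** Fix $\alpha$. For almost every $D$, and also for almost every $D$ with centered columns, every run with $Df^0\neq0$ terminates at, or converges linearly to, a critical point of $F$.

**Proof:** If $N\le n$, let $S(f)=|(f_1,\dots,f_N)|$. Then $S_A(f)=|Df|$, where $D$ consists of the first $N$ rows of $A$. The claim follows from Theorem 3.1, its extension to kernels, and Fubini's theorem.

The problem depends on $D$ only through $D^\top D$. For $N\ge n$, the map $D\mapsto D^\top D$ is a surjective submersion from the matrices of full rank onto the positive definite matrices. Under such a map, a set is null if and only if its preimage is null. So the case $N=n$ implies the case $N>n$.

Centered matrices have the form $UD'$, where $U$ is a fixed isometry from $\mathbb R^{N-1}$ onto $\mathbf 1^\perp$. Since $|UD'f|=|D'f|$, the result for $D'$ applies. ∎

## 6 Examples

We first show that Theorem 3.2(a) is optimal. The idea is to place about $\sigma^{-m}$ independent planar problems on the sphere.

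**Proposition 6.1.** Let $n\ge2$ and $p>1$. For all sufficiently small $\sigma$ and all $0<\theta\le\sigma^{n/2}$, there are $R,S$ with $\kappa=2$ such that
$$\mathbb P_\sigma(q_A>1-\theta)\ge c\,\theta^2\sigma^{-n}.$$

**Proof:** We choose large absolute constants $L_1,L_2,L_3$ in this order, and then take $\sigma$ small. Let $\{\pm u_1,\dots,\pm u_J\}$ be a maximal symmetric $L_3\sigma$-separated subset of $\mathbb S$, so that $J\ge c\sigma^{-m}$. Let $U_j$ be an $n\times2$ matrix with orthonormal columns, the first being $u_j$. Put
$$e(\alpha)=\begin{pmatrix}\cos\alpha\\ \sin\alpha\end{pmatrix},\qquad E_j=\begin{pmatrix}1&a_j\\0&1+b_j\end{pmatrix},$$
where the $(a_j,b_j)$ are independent and uniform in $[-L_1\sigma,L_1\sigma]^2$.

Let the unit ball of $\rho$ be the convex hull of the arcs $\pm U_je(\alpha)$, $|\alpha|\le L_2\sigma$. Let the unit ball of $\nu^\circ$ be the convex hull of the arcs $\pm U_jE_je(\beta)$, $|\beta|\le L_2\sigma$. Both norms tend to the Euclidean norm as $\sigma\to0$, so $\kappa=2$ is admissible after rescaling.

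All points on the two arcs through $u_j$ have length $1+O(\sigma^2)$ and lie within $O(\sigma)$ of $u_j$. Their images under $A$ and $A^\top$ also lie within $O(\sigma)$ of $u_j$. The implied constants do not depend on $L_3$. For large $L_3$, the inner product with such an image is therefore maximized, over either family of arcs, only on the arc through $u_j$.

Let $C_j=E_j^\top U_j^\top AU_j=I+O(L_1\sigma)$. Starting from the direction $U_je(\alpha)$ with $|\alpha|\le\sigma$, Algorithm 2 for $(R,S_A)$ thus selects a subgradient proportional to $A^\top U_jE_je(\beta)$ with $e(\beta)\propto C_je(\alpha)$. It then moves to the direction $U_je(\alpha')$ with $e(\alpha')\propto C_j^\top C_je(\alpha)$. We choose $L_2$ so that $\beta$ and $\alpha'$ lie within the arcs.

Call $j$ *slow* if $C_j^\top C_j$ is a multiple of $I+\tau e(\alpha^*)e(\alpha^*)^\top$ with $0<\tau<\theta$ and $|\alpha^*|\le\sigma$. For slow $j$, a run with $|\alpha_0|\le\sigma$ and $\alpha_0\ne\alpha^*$ stays in $|\alpha|\le\sigma$ and satisfies
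$$\tan(\alpha_k-\alpha^*)=(1+\tau)^{-k}\tan(\alpha_0-\alpha^*).$$
Its rate is $1/(1+\tau)>1-\theta$.

Now fix $A$, and regard positive definite $2\times2$ matrices modulo scalars as points of a surface. The traceless part of $\tau e(\alpha^*)e(\alpha^*)^\top$ has polar coordinates $(\tau/2,2\alpha^*)$. So the slow classes form a set of area at least $c\theta^2\sigma$, within distance $O(\theta)$ of the class of $I$. Note that $\theta\le\sigma$.

The map from $(a_j,b_j)$ to the class of $E_jE_j^\top$ is a local diffeomorphism at $0$. Congruence by $U_j^\top AU_j$ moves classes near $I$ by $O(\sigma)$ and has Jacobian close to one. For large $L_1$, the slow parameters therefore cover an area of at least $c\theta^2\sigma$ inside the square. Hence each $j$ is slow with probability at least $c\theta^2/\sigma$.

By independence, some $j$ is slow with probability at least $1-(1-c\theta^2/\sigma)^J$, which is at least a constant multiple of $\theta^2\sigma^{-n}$. This holds for each $A$, so Fubini's theorem gives a fixed choice of the $E_j$ with the stated property. ∎

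For $\theta=\sigma^{n/2}$ we obtain $\mathbb E_\sigma(1-q_A)^{-1}\ge c\sigma^{-n/2}$. Along the slow runs, $d_k$ is asymptotic to a positive multiple of $(1+\tau)^{-2k}$. So with probability at least $c$ we also have $\liminf_{\varepsilon\to0}k_\varepsilon(A)/\log(1/\varepsilon)\ge\sigma^{-n/2}/2$.

Next we show that the exceptional set in Theorem 3.1 cannot be removed. Spirals are a familiar source of such examples; see [1] for alternating projections.

**Proposition 6.2.** Let $n=3$, $p\ge1$ and $R(f)=|f|^p$. There are a function $S$ and a run whose directions $\hat f^k$ accumulate at every point of a circle, and for which $\lambda^k-\lambda^*\sim p/k$.

**Proof:** For $j\ge20$ put $t_j=\sqrt2\log j$, $\vartheta_j=\pi/4-1/t_j$, and
$$y_j=(\sin\vartheta_j\cos t_j,\ \sin\vartheta_j\sin t_j,\ \cos\vartheta_j).$$
Let $S=\nu^p$ with $\nu(f)=\sup_ie^{-1/i}|\langle y_i,f\rangle|$. All products $\langle y_i,y_j\rangle$ are positive, so $-\log\nu(y_j)=\inf_i\psi_j(i)$, where
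$$\psi_j(i)=\frac1i-\log\langle y_i,y_j\rangle\ge\frac1i+1-\langle y_i,y_j\rangle.$$
Moreover,
$$1-\langle y_i,y_j\rangle=\big(1-\cos(\vartheta_i-\vartheta_j)\big)+\sin\vartheta_i\sin\vartheta_j\big(1-\cos(t_i-t_j)\big).\tag{9}$$
It follows that $\psi_j(j+1)=1/j-(1/2+o(1))/j^2$.

Fix a small $\epsilon>0$, let $j$ be large, and write $i=j+l$ with $l\ne1$. If $|l|\le\epsilon j$, then (9) is at least $0.4\,l^2/j^2$. Since $1/i\ge1/j-l/j^2$, we get
$$\psi_j(i)\ge\frac1j+\frac{0.4\,l^2-l}{j^2}\ge\frac1j-\frac{0.4}{j^2}.$$
If $|l|>\epsilon j$ and $|t_i-t_j|\le\pi$, the second term in (9) is bounded below by a positive constant. If $|t_i-t_j|>\pi$, the first term is at least a constant times $(\log j)^{-4}$. In both cases $\psi_j(i)>1/j$.

Thus for large $j$ the infimum is attained only at $i=j+1$, with a positive margin. Near $y_j$, the norm $\nu$ is therefore a multiple of $\langle y_{j+1},\cdot\rangle$. As $\rho$ is Euclidean, both algorithms map the direction $y_j$ to $y_{j+1}$.

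Since $t_j\to\infty$ and $t_{j+1}-t_j\to0$, these directions accumulate on the whole circle $\vartheta=\pi/4$. Finally, $F(y_j)=e^{p\psi_j(j+1)}=1+(p+o(1))/j$. ∎

## References

[1] H. H. Bauschke and D. Noll. On cluster points of alternating projections. *Serdica Math. J.* 39, 2013.

[2] R. I. Boţ, M. N. Dao and G. Li. Extrapolated proximal subgradient algorithms for nonconvex and nonsmooth fractional programs. arXiv:2003.04124.

[3] D. W. Boyd. The power method for $\ell^p$ norms. *Linear Algebra Appl.* 9, 1974.

[4] A. Brøndsted and R. T. Rockafellar. On the subdifferentiability of convex functions. *Proc. Amer. Math. Soc.* 16, 1965.

[5] L. Bungert and M. Burger. Gradient flows and nonlinear power methods for the computation of nonlinear eigenfunctions. arXiv:2105.08405.

[6] G. Carlier. Fenchel–Young inequality with a remainder and applications to convex duality and optimal transport. *SIAM J. Optim.* 33, 2023.

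[7] D. Cortild and C. Cartis. From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282.

[8] P. Deidda, F. Tudisco and D. Zhang. Nonlinear spectral graph theory. arXiv:2504.03566.

[9] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis. Generic minimizing behavior in semi-algebraic optimization. arXiv:1504.07694.

[10] D. Drusvyatskiy and A. S. Lewis. Generic nondegeneracy in convex optimization. arXiv:1005.1082.

[11] G. Ercole. Solving an abstract nonlinear eigenvalue problem by the inverse iteration method. arXiv:1708.00116.

[12] H. Federer. *Geometric Measure Theory*. Springer, 1969.

[13] A. Gautier, M. Hein and F. Tudisco. Computing the norm of nonnegative matrices and the log-Sobolev constant of Markov chains. arXiv:2002.02447.

[14] M. Hein and T. Bühler. An inverse power method for nonlinear eigenproblems with applications in 1-spectral clustering and sparse PCA. *NIPS* 23, 2010. Numbering as in arXiv:1012.0774.

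[15] R. Hynd and E. Lindgren. Approximation of the least Rayleigh quotient for degree $p$ homogeneous functionals. *J. Funct. Anal.* 272, 2017.

[16] L. Jost, S. Setzer and M. Hein. Nonlinear eigenproblems in data analysis: balanced graph cuts and the RatioDCA-Prox. arXiv:1312.5192.

[17] M. Journée, Y. Nesterov, P. Richtárik and R. Sepulchre. Generalized power method for sparse principal component analysis. *J. Mach. Learn. Res.* 11, 2010.

[18] J. Laubmann, M. Friedrich and D. Tenbrinck. Duality perspective on nonlinear eigenproblems. arXiv:2511.19188.

[19] J. Laubmann, M. Friedrich and D. Tenbrinck. A dual-norm power method for nonlinear eigenproblems and an application to submodular set functions. arXiv:2612.11375.

[20] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29, 1962.

[21] T. Pham Dinh and H. A. Le Thi. Convex analysis approach to d.c. programming: theory, algorithms and applications. *Acta Math. Vietnam.* 22, 1997.

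[22] M. Pituk. More on Poincaré's and Perron's theorems for difference equations. *J. Difference Equ. Appl.* 8, 2002.

[23] W. Rudin. *Real and Complex Analysis*, 3rd edition. McGraw-Hill, 1987.

[24] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* 51, 2004.

[25] D. Zhang. Hidden critical and Morse equivalence behind duality, and interconnections among hypergraph $p$-Laplacians, zonotope, eigenproblems and Cheeger constants. arXiv:2606.27004.
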